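\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\def\bbR{\mathbb{R}}
\def\tA{\mathcal{A}}
\def\tT{\mathcal{T}}
\def\tE{\mathcal{E}}
\def\nT{\widetilde{\mathcal{T}}}
\def\LS{\mathcal{LS}}
\def\lmin{\lambda_{\min}}
\def\lmax{\lambda_{\max}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\be{\bm{e}}
\def\bI{\bm{I}}
\def\bM{\bm{M}}
\def\hM{\widehat{\bm{M}}}
\def\hu{\widehat{\bm{u}}}
\def\hl{\widehat{\lambda}}
\def\Vec{\operatorname{Vec}}
\def\Span{\operatorname{Span}}
\def\Loss{\operatorname{Loss}}
\newcommand{\norm}[1]{\lVert#1\rVert_\sigma}
\newcommand{\vnorm}[1]{\lVert#1\rVert_2}
\newcommand{\Fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
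\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assume}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\begin{center}
\textbf{\Large Recovery Guarantees for the Two-Mode Higher-Order SVD\\[2mm] via a Dimension Count}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The two-mode higher-order singular value decomposition of Wang and Song estimates the factors of a symmetric, nearly orthogonally decomposable tensor, with errors that depend neither on the dimension nor on the gaps between the weights. We give a short proof of their recovery theorem. One Frobenius-norm inequality and a dimension count handle every iteration of the algorithm in the same way, so that no fine analysis of deflation is needed. The proof also removes the $o(\varepsilon)$ remainders from the theorem and makes all constants explicit. An example shows that the resulting noise threshold has the optimal dependence on the condition number.
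\end{abstract}

\section{Introduction}

Moment methods for latent variable models \cite{anandkumar} and independent component analysis \cite{comon} lead to the problem of recovering orthonormal vectors $\bu_1,\ldots,\bu_r\in\bbR^d$ and non-zero real weights $\lambda_1,\ldots,\lambda_r$ from a tensor of order $k\geq 3$,
\begin{equation}\label{eq:model}
\nT=\tT+\tE,\qquad \tT=\sum_{j=1}^r\lambda_j\bu_j^{\otimes k},
\end{equation}
where $\tE$ is an unknown symmetric tensor of spectral norm at most $\varepsilon$. Wang and Song \cite{wangsong} introduced the two-mode higher-order singular value decomposition (HOSVD) for this task. It unfolds $\nT$ along two modes and repeatedly extracts a nearly rank-1 matrix from the leading singular space. Their main result \cite[Theorem~4.2]{wangsong} assumes $\varepsilon\leq\lmin/[c_0d^{(k-2)/2}]$, with $c_0$ sufficiently large and independent of $d$. It states that, up to signs and order, each $\bu_j$ is recovered to within $2\varepsilon/|\lambda_j|+o(\varepsilon)$ and each $\lambda_j$ to within $2\varepsilon+o(\varepsilon)$, and that the residual tensor has spectral norm at most $C(k)\varepsilon+o(\varepsilon)$.

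The proof in \cite{wangsong} is the only one we know of. It applies Wedin's theorem to both the left and the right singular spaces, derives a finer spectral-norm estimate for the left one, and shows by an expansion in $\varepsilon$ that deflation has only a higher-order effect. For the residual it imports the deflation lemma of Mu, Hsu and Goldfarb \cite[Lemma~3.2]{mu}, which extends a lemma of \cite{anandkumar}. Later work treats neighboring questions. Fornasier, Vyb\'\i ral and Daubechies \cite{fornasier} study the local maximizers of the same matrix optimization problem. Kileel, Klock and Pereira \cite{kileel} analyze the related subspace power method, which allows non-orthogonal factors and deflates differently; their end-to-end bound scales as the square root of the noise. Auddy and Yuan \cite{auddy} compare the factors of two orthogonally decomposable tensors without reference to an algorithm.

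In this paper we prove the theorem of Wang and Song in about two pages. The main observation is that their hypothesis already makes $\sqrt r\,\varepsilon/\lmin$ small. We can therefore afford to add up the squared errors of all earlier iterations in the Frobenius norm. This shows that every matrix in the deflated search space is close to the span of those $\bu_j^{\otimes2}$ that are still missing. A dimension count then produces a nearly rank-1 matrix in the search space, and the maximizer must point toward a missing factor. The estimate so obtained is crude, but it suffices, because the post-processing step returns to the original tensor and resets the error. The same crude summation bounds the residual in a few lines. Besides elementary linear algebra, we use only Weyl's inequality and Banach's theorem on symmetric multilinear forms.

The algorithm and the plan of estimating, refining and inducting are due to \cite{wangsong}. Several individual steps are also known. Lemma~\ref{lem:space} combines an unfolding inequality from \cite{unfolding} with a standard subspace estimate (compare \cite[Lemma~6.2]{wangsong} and \cite[Lemma~1]{kileel}), and we reprove both. The dimension count is modeled on the Courant--Fischer argument, and the passage from a power sum to its largest term is as in \cite[Lemma~2.3]{mu}. Lemma~\ref{lem:post} starts from the same matrix decomposition as \cite[Lemma~4.3]{wangsong} and uses the one-vector case of the Davis--Kahan argument \cite{daviskahan}. Our contribution is the treatment of deflation in Lemma~\ref{lem:pursuit}, the direct bound on the residual, and the explicit and sharper statement that results.

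Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} recalls the algorithm and states the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Write $[r]=\{1,\ldots,r\}$. We regard an order-$k$ tensor $\tA$ as a $k$-linear form on $\bbR^d$. An argument $\bI$ marks a mode left free, so that $\tA(\bI,\bI,\bx,\ldots,\bx)$ is a $d\times d$ matrix. For symmetric $\tA$, the spectral norm is $\norm{\tA}=\max_{\vnorm{\bx}=1}|\tA(\bx,\ldots,\bx)|$. For a matrix, $\norm{\cdot}$ is the largest singular value. We rely on two classical facts.
\begin{enumerate}
\item \emph{Banach's theorem} \cite{banach}. If $\tA$ is symmetric, then $|\tA(\bx_1,\ldots,\bx_k)|\leq\norm{\tA}$ for all unit vectors $\bx_1,\ldots,\bx_k$.
\item \emph{Weyl's inequality} \cite{horn}. The $i$th largest singular values of two matrices $\bm A$ and $\bm A+\bm N$ differ by at most $\norm{\bm N}$.
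\end{enumerate}

We identify a $d\times d$ matrix $\bM$ with the vector $\Vec(\bM)\in\bbR^{d^2}$ of its entries. Inner products and distances between matrices are always those of the Frobenius norm $\Fnorm{\cdot}$. In particular $\ip{\bM}{\bx^{\otimes2}}=\bx^T\bM\bx$, and the matrices $\bu_j^{\otimes2}$ are orthonormal. A \emph{dominant eigenvector} of a symmetric matrix $\bM$ is a unit vector $\bx$ that maximizes $|\bx^T\bM\bx|$. It is an eigenvector with eigenvalue $\pm\norm{\bM}$.

\begin{defn}[Two-Mode Singular Space \cite{wangsong}]
Let $\tA_{(12)(3\ldots k)}$ be the $d^2\times d^{k-2}$ matrix whose rows are indexed by the first two indices of $\tA$ and whose columns are indexed by the others. We denote by $\LS\subset\bbR^{d\times d}$ the span of the top $r$ left singular vectors of $\nT_{(12)(3\ldots k)}$.
\end{defn}

Errors are measured up to sign. For two vectors, or two scalars, put
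\[
\Loss(\bx,\by)=\min\{\vnorm{\bx-\by},\vnorm{\bx+\by}\}.
\]
For unit vectors we also write $\sin\Theta(\bx,\by)=(1-\ip{\bx}{\by}^2)^{1/2}$. This is the distance from $\bx$ to the line through $\by$, so it is at most $\Loss(\bx,\by)$. Finally, let $\lmin=\min_j|\lambda_j|$ and $\lmax=\max_j|\lambda_j|$, and let $\kappa=\lmax/\lmin$ be the condition number.

\section{Two-Mode HOSVD in the Presence of Noise}\label{sec:main}

\subsection{Algorithm}

Algorithm~\ref{alg:main} is Algorithm~1 of \cite{wangsong}, with the same line numbers. We give the intermediate vector its own name $\bx_i$. As in the theorem of \cite{wangsong}, each line is carried out exactly. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{Two-mode HOSVD (Wang and Song)}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the tensor $\nT$ and the integer $r$.
\State Form the unfolding $\nT_{(12)(3\ldots k)}$.
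\State Compute its top $r$ left singular vectors.
\State Set $\mathcal S\leftarrow\LS$.
\For{$i=1,\ldots,r$}
\State Let $\hM_i$ maximize $\norm{\bM}$ over $\bM\in\mathcal S$, $\Fnorm{\bM}=1$; let $\bx_i$ be a dominant eigenvector of $\hM_i$.
\State Let $\hu_i$ be a dominant eigenvector of $\nT(\bI,\bI,\bx_i,\ldots,\bx_i)$.
\State Output $\hu_i$ and $\hl_i=\nT(\hu_i,\ldots,\hu_i)$.
\State Set $\mathcal S\leftarrow\mathcal S\cap\{\hu_i^{\otimes2}\}^\perp$.
\EndFor
\end{algorithmic}
\end{algorithm}

We work with the signal-to-noise condition of \cite{wangsong} and specify its constant.

\begin{assume}[Signal-to-Noise Ratio]\label{assumption}
In model \eqref{eq:model},
\[
\varepsilon\leq\frac{\lmin}{c_0\,d^{(k-2)/2}},\qquad\text{where } c_0=12k\,\kappa^{1/(k-2)}.
\]
\end{assume}

Throughout, we write
\[
\delta=\frac{d^{(k-2)/2}\varepsilon}{\lmin}\qquad\text{and}\qquad\tau=c_0\delta,
\]
so that the assumption reads $\tau\leq1$.

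\subsection{Theoretical Analysis}

The analysis consists of three lemmas. The first says that the singular space lies close to the span of the matrices $\bu_j^{\otimes 2}$.

\begin{lem}[Singular Space]\label{lem:space}
Under Assumption~\ref{assumption}, the $r$-dimensional space $\LS$ is uniquely determined and consists of symmetric matrices. Every $\bM\in\LS$ with $\Fnorm{\bM}=1$ satisfies
\[
\sum_{j=1}^r(\bu_j^T\bM\bu_j)^2\geq1-2\delta^2.
\]
\end{lem}

The second lemma says that line 5 locates a factor that has not been found before. The first iteration is the case $X=\emptyset$.

\begin{lem}[Finding a New Factor]\label{lem:pursuit}
Suppose Assumption~\ref{assumption} holds. Let $X$ be a proper subset of $[r]$, and for each $j\in X$ let $\by_j$ be a unit vector with $\Loss(\by_j,\bu_j)\leq2\varepsilon/\lmin$. Then the space
\[
\mathcal S=\LS\cap\{\by_j^{\otimes2}\colon j\in X\}^\perp
\]
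is non-zero. If $\hM$ maximizes $\norm{\bM}$ over $\bM\in\mathcal S$ with $\Fnorm{\bM}=1$, and $\bx$ is a dominant eigenvector of $\hM$, then
\[
\sin\Theta(\bx,\bu_p)\leq7\delta\qquad\text{for some }p\in[r]\setminus X.
\]
\end{lem}

The bound $7\delta$ involves the dimension. Lines 6 and 7 remove this dependence, and they restore the accuracy that Lemma~\ref{lem:pursuit} requires at the next iteration.

\begin{lem}[Post-Processing]\label{lem:post}
Suppose Assumption~\ref{assumption} holds, and let $\bx$ be a unit vector with $\sin\Theta(\bx,\bu_p)\leq7\delta$. Let $\by$ be a dominant eigenvector of $\nT(\bI,\bI,\bx,\ldots,\bx)$, with its sign chosen so that $\ip{\by}{\bu_p}\geq0$. Then
\[
\vnorm{\by-\bu_p}\leq\frac{(1+\tau)\varepsilon}{|\lambda_p|},\qquad
|\nT(\by,\ldots,\by)-\lambda_p|\leq(1+\tau)\varepsilon.
\]
\end{lem}

Alternating between the last two lemmas yields the recovery theorem.

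\begin{thm}\label{thm:main}
Let $k\geq3$ and $\nT=\sum_{j=1}^r\lambda_j\bu_j^{\otimes k}+\tE$, where $\bu_1,\ldots,\bu_r\in\bbR^d$ are orthonormal, the $\lambda_j$ are non-zero, and $\tE$ is symmetric with $\norm{\tE}\leq\varepsilon$. Suppose Assumption~\ref{assumption} holds. Then for every output $\{(\hu_i,\hl_i)\}_{i\in[r]}$ of Algorithm~\ref{alg:main} there is a permutation $\pi$ of $[r]$ such that
\begin{equation}\label{eq:factors}
\Loss(\hu_i,\bu_{\pi(i)})\leq\frac{(1+\tau)\varepsilon}{|\lambda_{\pi(i)}|}\leq\frac{2\varepsilon}{|\lambda_{\pi(i)}|},\qquad
\Loss(\hl_i,\lambda_{\pi(i)})\leq(1+\tau)\varepsilon\leq2\varepsilon
\end{equation}
for all $i\in[r]$, and
\begin{equation}\label{eq:residual}
\bigg\lVert\nT-\sum_{i=1}^r\hl_i\hu_i^{\otimes k}\bigg\rVert_\sigma\leq4k\varepsilon.
\end{equation}
\end{thm}

\begin{rmk}
Theorem~\ref{thm:main} contains \cite[Theorem~4.2]{wangsong}, with $C(k)=4k$ and without remainder terms, as well as its extension to weights of either sign \cite[Remark~4.1]{wangsong}. Since $\tau\to0$ as $\varepsilon\to0$, it also lowers the leading constant from $2$ to $1$ for every factor. In \cite{wangsong} the constant $1$ is obtained for the first factor.
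\end{rmk}

\subsection{Dependence on the Condition Number}

The constant $c_0$ depends on $k$ and $\kappa$, as it does in \cite{wangsong}: Lemmas~4.3 and~4.4 there require $c_0\geq\max\{10,\,3(k-2)/2+6\kappa\}$. Our value is at most eight times this quantity, because $\kappa^{1/(k-2)}\leq1+(\kappa-1)/(k-2)$. For $k\geq4$ it grows more slowly with $\kappa$. The next result, which the proof of Theorem~\ref{thm:main} does not use, shows that the dependence on $\kappa$ is unavoidable and that the exponent $1/(k-2)$ cannot be lowered.

\begin{prop}[Optimality of the Exponent]\label{prop:sharp}
Fix $k\geq3$. There is a family of instances of \eqref{eq:model} with $d=r=2$, $\lmin=1$, $\kappa\to\infty$ and $\varepsilon\leq4k\kappa^{-1/(k-2)}$, for which every run of Algorithm~\ref{alg:main} misses $\bu_1$: both $\Loss(\hu_1,\bu_2)$ and $\Loss(\hu_2,\bu_2)$ tend to zero.
\end{prop}

\section{Proofs}\label{sec:proofs}

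Since $r\leq d$ and $k\geq3$, Assumption~\ref{assumption} gives
\begin{equation}\label{eq:small}
\frac{\sqrt r\,\varepsilon}{\lmin}\leq\delta\leq\frac{\tau}{12k}\leq\frac{\tau}{36},\qquad
\kappa(7\delta)^{k-2}=\Big(\frac{7\tau}{12k}\Big)^{k-2}\leq\frac{\tau}{5}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:space}}

\begin{proof}
Let $\bm A$ and $\bm N$ be the two-mode unfoldings of $\tT$ and $\tE$, and let $\be_1,\ldots,\be_d$ be the standard basis. A $d\times d$ matrix $\bM$ with $\Fnorm{\bM}=1$ has an SVD $\sum_{a=1}^d\sigma_a\bv_a\bz_a^T$ with $\sum_a\sigma_a\leq\sqrt d$. The vector $\bm N^T\Vec(\bM)$ consists of the $d^{k-3}$ blocks
\[
\sum_{a=1}^d\sigma_a\,\tE(\bv_a,\bz_a,\bI,\be_{i_4},\ldots,\be_{i_k})\in\bbR^d,
\]
each of length at most $\sqrt d\,\varepsilon$ by Banach's theorem. Hence $\norm{\bm N}\leq d^{(k-2)/2}\varepsilon=\delta\lmin$.

The non-zero singular values of $\bm A=\sum_j\lambda_j\Vec(\bu_j^{\otimes2})\Vec(\bu_j^{\otimes(k-2)})^T$ are the $|\lambda_j|$. By Weyl's inequality, the singular values $\mu_1\geq\mu_2\geq\cdots$ of $\bm A+\bm N$, padded with zeros, satisfy
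\[
\mu_r\geq(1-\delta)\lmin>\delta\lmin\geq\mu_{r+1}.
\]
So $\LS$ is uniquely determined, and each $\bM\in\LS$ with $\Fnorm{\bM}=1$ can be written as $\Vec(\bM)=(\bm A+\bm N)\bm b$ with $\vnorm{\bm b}\leq1/\mu_r$. The columns of $\bm A+\bm N$ are symmetric matrices, so $\bM$ is symmetric. Since $\bm A\bm b$ lies in $\Span\{\bu_j^{\otimes2}\colon j\in[r]\}$, the distance from $\bM$ to this span is at most $\vnorm{\bm N\bm b}\leq\delta/(1-\delta)\leq\sqrt2\,\delta$. The square of that distance is $1-\sum_j(\bu_j^T\bM\bu_j)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pursuit}}

\begin{proof}
Let $\bM\in\mathcal S$ with $\Fnorm{\bM}=1$. For $j\in X$, the Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
(\bu_j^T\bM\bu_j)^2=\ip{\bM}{\bu_j^{\otimes2}-\by_j^{\otimes2}}^2
\leq\Fnorm{\bu_j^{\otimes2}-\by_j^{\otimes2}}^2
=2\sin^2\Theta(\by_j,\bu_j)\leq\frac{8\delta^2}{r}.
\]
Removing these terms from the sum in Lemma~\ref{lem:space} leaves
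\begin{equation}\label{eq:key}
\sum_{j\in[r]\setminus X}(\bu_j^T\bM\bu_j)^2\geq1-10\delta^2.
\end{equation}
Equivalently, $\bM$ is within $\sqrt{10}\,\delta$ of $\mathcal W=\Span\{\bu_j^{\otimes2}\colon j\in[r]\setminus X\}$. We use this twice.

First, fix $q\in[r]\setminus X$ and consider the linear conditions
\[
\by_j^T\bM\by_j=0\quad(j\in X),\qquad\bu_j^T\bM\bu_j=0\quad(j\in[r]\setminus X,\ j\neq q).
\]
There are $r-1$ of them and $\dim\LS=r$, so they have a solution $\bM_0\in\LS$ with $\Fnorm{\bM_0}=1$. This matrix lies in $\mathcal S$, and only the term $j=q$ survives in \eqref{eq:key}. Thus $\mathcal S\neq\{\bm0\}$, and $\gamma=\bx^T\hM\bx$ satisfies
\[
1\geq\gamma^2=\norm{\hM}^2\geq\norm{\bM_0}^2\geq(\bu_q^T\bM_0\bu_q)^2\geq1-10\delta^2.
\]
It follows that $\Fnorm{\bx^{\otimes2}-\gamma\hM}^2=1-\gamma^2\leq10\delta^2$.

Second, \eqref{eq:key} applied to $\hM$ shows that $\gamma\hM$ is within $\sqrt{10}\,\delta$ of $\mathcal W$. So $\bx^{\otimes2}$ is within $2\sqrt{10}\,\delta$ of $\mathcal W$. Since $\sum_j\ip{\bx}{\bu_j}^2\leq1$, we obtain
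\[
1-40\delta^2\leq\sum_{j\in[r]\setminus X}\ip{\bx}{\bu_j}^4\leq\max_{j\in[r]\setminus X}\ip{\bx}{\bu_j}^2.
\]
An index $p$ attaining the maximum has $\sin\Theta(\bx,\bu_p)\leq\sqrt{40}\,\delta\leq7\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:post}}

\begin{proof}
Put $\lambda=|\lambda_p|$ and $\eta_j=\lambda_j\ip{\bx}{\bu_j}^{k-2}$. Then
\[
\bm B:=\nT(\bI,\bI,\bx,\ldots,\bx)=\sum_{j=1}^r\eta_j\bu_j^{\otimes2}+\bm H,\qquad\bm H=\tE(\bI,\bI,\bx,\ldots,\bx),
\]
and $\norm{\bm H}\leq\varepsilon\leq\tau\lambda/36$ by Banach's theorem and \eqref{eq:small}. Bernoulli's inequality and \eqref{eq:small} give
\[
\frac{|\eta_p|}{\lambda}\geq(1-49\delta^2)^{k/2}\geq1-25k\delta^2\geq1-\frac{\tau}{12},\qquad
\frac{|\eta_j|}{\lambda}\leq\kappa(7\delta)^{k-2}\leq\frac{\tau}{5}\quad(j\neq p).
\]
Hence the eigenvalue $\nu$ belonging to $\by$ satisfies $|\nu|\geq|\bu_p^T\bm B\bu_p|\geq|\eta_p|-\varepsilon\geq(1-\tau/9)\lambda$.

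Let $s=\sin\Theta(\by,\bu_p)$. Projecting the equation $\nu\by=\bm B\by$ onto $\bu_p^\perp$ gives $|\nu|s\leq(\tau\lambda/5)s+\varepsilon$, and so $(1-\tau/3)\lambda s\leq\varepsilon$. Using $\tau\leq1$ and $k\varepsilon/\lambda\leq k\delta\leq\tau/12$, we get
\begin{equation}\label{eq:s}
s\leq\Big(1+\frac\tau2\Big)\frac{\varepsilon}{\lambda},\qquad
ks^2\leq\frac94\cdot\frac{k\varepsilon}{\lambda}\cdot\frac{\varepsilon}{\lambda}\leq\frac{\tau}{2}\cdot\frac{\varepsilon}{\lambda}.
\end{equation}
Both claims follow from \eqref{eq:s}. For the vector,
\[
\vnorm{\by-\bu_p}\leq s+\big(1-\sqrt{1-s^2}\big)\leq s+s^2\leq(1+\tau)\varepsilon/\lambda.
\]
For the weight, we have $\sum_{j\neq p}|\ip{\by}{\bu_j}|^k\leq s^k$, and $\kappa s^{k-2}\leq1$ because $s\leq7\delta$. Therefore
\begin{align*}
|\nT(\by,\ldots,\by)-\lambda_p|
&\leq\varepsilon+\lambda\big[1-(1-s^2)^{k/2}\big]+\lmax s^k\\
&\leq\varepsilon+\lambda s^2\Big(\frac k2+\kappa s^{k-2}\Big)\leq\varepsilon+\lambda ks^2\leq(1+\tau)\varepsilon.\qedhere
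\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Replacing $\hu_i$ by $-\hu_i$ multiplies $\hl_i$ by $(-1)^k$. This leaves the losses, the tensor $\hl_i\hu_i^{\otimes k}$ and line 8 unchanged, so we may choose the sign of each $\hu_i$ as in Lemma~\ref{lem:post}.

Let $i\in[r]$, and suppose the first $i-1$ outputs satisfy \eqref{eq:factors} with distinct indices $\pi(1),\ldots,\pi(i-1)$. Apply Lemma~\ref{lem:pursuit} with $X$ the set of these indices and $\by_{\pi(l)}=\hu_l$ for $l<i$. It provides an index $\pi(i)\notin X$ with $\sin\Theta(\bx_i,\bu_{\pi(i)})\leq7\delta$. Lemma~\ref{lem:post} then gives \eqref{eq:factors} for the $i$th output. By induction, \eqref{eq:factors} holds for all $i$, and $\pi$ is a permutation.

To bound the residual, relabel the factors so that $\pi$ is the identity. With our choice of signs, $\vnorm{\hu_i-\bu_i}\leq2\varepsilon/|\lambda_i|$ and $|\hl_i-\lambda_i|\leq2\varepsilon$. Fix a unit vector $\bz$ and put
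\[
\alpha_i=\ip{\bu_i}{\bz},\qquad\beta_i=\ip{\hu_i}{\bz},\qquad w_i=\max\{|\alpha_i|,|\beta_i|\}\leq1.
\]
Since $w_i\leq|\alpha_i|+2\varepsilon/\lmin$ and $\sum_i\alpha_i^2\leq1$, the triangle inequality in $\bbR^r$ and \eqref{eq:small} give $\sum_iw_i^2\leq(1+2\delta)^2\leq9/8$. Since $k\geq3$,
\[
|\lambda_i\alpha_i^k-\hl_i\beta_i^k|\leq k|\lambda_i|\,|\alpha_i-\beta_i|\,w_i^{k-1}+|\lambda_i-\hl_i|\,w_i^k\leq(2k+2)\varepsilon w_i^2.
\]
Summing over $i$ and adding the noise term, we find
\[
\bigg|\nT(\bz,\ldots,\bz)-\sum_{i=1}^r\hl_i\beta_i^k\bigg|\leq\varepsilon+\frac98(2k+2)\varepsilon\leq4k\varepsilon.
\]
Taking the maximum over $\bz$ proves \eqref{eq:residual}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $\bu_1,\bu_2$ be the standard basis of $\bbR^2$. For $t\to0^+$, put
\[
\bv=\sqrt{1-t^2}\,\bu_1+t\bu_2,\qquad\kappa=2t^{-(k-2)},\qquad\nT=\bv^{\otimes k}+\kappa\bu_2^{\otimes k}.
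\]
This is model \eqref{eq:model} with $\lambda_1=1$, $\lambda_2=\kappa$ and $\tE=\bv^{\otimes k}-\bu_1^{\otimes k}$. As $\norm{\tE}\leq k\vnorm{\bv-\bu_1}\leq2kt$, we may take $\varepsilon=2kt\leq4k\kappa^{-1/(k-2)}$. Given a vector $\bx$ from line 5, line 6 forms the matrix
\[
\ip{\bx}{\bv}^{k-2}\bv^{\otimes2}+2\big(\ip{\bx}{\bu_2}/t\big)^{k-2}\bu_2^{\otimes2}.
\]
This equals $\pm\kappa[\bu_2^{\otimes2}+O(t)]$ if $\bx=\pm\bu_2$, and $\pm[\bu_1^{\otimes2}+2\bu_2^{\otimes2}+O(t)]$ if $\bx=\pm\bv+O(t^2)$. An eigenvector of a simple eigenvalue depends smoothly on the matrix, so in both cases line 6 returns $\pm\bu_2+O(t)$.

Now $\LS=\Span\{\bv^{\otimes2},\bu_2^{\otimes2}\}$, and the rank-1 matrices in this space are the non-zero multiples of its two generators. Hence $\bx_1$ is $\pm\bv$ or $\pm\bu_2$, and $\hu_1=\pm\bu_2+O(t)$. After deflation, the search space is spanned by $\bv^{\otimes2}-\rho\,\bu_2^{\otimes2}$, where $\rho=\ip{\hu_1}{\bv}^2/\ip{\hu_1}{\bu_2}^2=O(t^2)$. So $\bx_2=\pm\bv+O(t^2)$, and $\hu_2=\pm\bu_2+O(t)$ as well.
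\end{proof}

\section{Conclusion}

The recovery theorem for the two-mode HOSVD rests on inequality \eqref{eq:key}. Applied to a matrix found by counting dimensions, it shows that the optimal value in line 5 is close to one. Applied to the maximizer, it identifies a new factor. Post-processing then brings the error back below $2\varepsilon/|\lambda_j|$, however many iterations came before. The resulting bounds hold without remainder terms throughout the noise range of Assumption~\ref{assumption}, and for each fixed order the dependence of that range on the condition number is optimal.

\begin{thebibliography}{99}

\bibitem{anandkumar}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade and M.~Telgarsky.
Tensor decompositions for learning latent variable models.
\emph{Journal of Machine Learning Research} 15 (2014), 2773--2832.

\bibitem{auddy}
A.~Auddy and M.~Yuan.
Perturbation bounds for (nearly) orthogonally decomposable tensors.
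arXiv:2007.09024.

\bibitem{banach}
S.~Banach.
\"Uber homogene Polynome in $(L^2)$.
\emph{Studia Mathematica} 7 (1938), 36--44.

\bibitem{comon}
P.~Comon.
Independent component analysis, a new concept?
\emph{Signal Processing} 36 (1994), 287--314.

\bibitem{daviskahan}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis} 7 (1970), 1--46.

\bibitem{fornasier}
M.~Fornasier, J.~Vyb\'\i ral and I.~Daubechies.
Robust and resource efficient identification of shallow neural networks by fewest samples.
arXiv:1804.01592.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}, 2nd ed.
Cambridge University Press, 2013.

\bibitem{kileel}
J.~Kileel, T.~Klock and J.~M. Pereira.
Landscape analysis of an improved power method for tensor decomposition.
arXiv:2110.15821.

\bibitem{mu}
C.~Mu, D.~Hsu and D.~Goldfarb.
Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors.
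\emph{SIAM Journal on Matrix Analysis and Applications} 36 (2015), 1638--1659. arXiv:1705.10404.

\bibitem{unfolding}
M.~Wang, K.~Dao Duc, J.~Fischer and Y.~S. Song.
Operator norm inequalities between tensor unfoldings on the partition lattice.
\emph{Linear Algebra and its Applications} 520 (2017), 44--66. arXiv:1603.05621.

\bibitem{wangsong}
M.~Wang and Y.~S. Song.
Tensor decompositions via two-mode higher-order SVD (HOSVD).
In \emph{Proceedings of the 20th International Conference on Artificial Intelligence and Statistics}, PMLR 54 (2017), 614--622. Results are numbered as in arXiv:1612.03839.

\end{thebibliography}

\end{document}
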